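# A Characterization of Nested Team Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt showed that a team of $n$ deterministic machines can identify all the recursive functions that a given probabilistic machine identifies with probability greater than $1/(n+1)$. This holds for both of the criteria EX and BC, but the team depends on $n$. We ask for a single list of machines whose first $n$ members, for every $n$, identify all functions with success probability greater than $p_n$.

For recursive nonincreasing sequences of rationals $p_n\in(0,1]$, we determine exactly when every probabilistic machine has such a list. For EX, the condition is $p_n+p_{n+1}+\dots+p_{2n}\ge 1$ for all $n$. For BC, the condition is that points can be placed in $[0,1]$ so that, for all $n$, the first $n$ leave no gap longer than $p_n$. For eventually constant sequences, the BC condition is NP-complete.

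Consequently, optimal teams of sizes $n<m$ can always be nested iff $m\ge 2n+1$ for EX, and iff $n+1$ divides $m+1$ for BC. Under either criterion, one list can identify each function of success probability $p>0$ within its first $1/(p\ln 2)$ members, and the constant is best possible.

## 1. Introduction

### 1.1. Overview

An inductive inference machine (IIM) reads the values of a recursive function $f$ and guesses programs. It EX-identifies $f$ if its guesses converge to one program for $f$. It BC-identifies $f$ if almost all of its guesses are programs for $f$. A team identifies $f$ if one of its members does.

Pitt [10] proved that success probability greater than $1/(n+1)$ can be traded for a team of $n$ deterministic machines. By Smith's team hierarchy [12], the threshold cannot be lowered. For a single threshold, then, the result is final, and it has the same form for EX and BC.

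A probabilistic machine, however, has different success probabilities on different functions, a point raised in Section 8.2 of [10]. Pitt's simulation must be told which probability to aim for. If we later want to cover less probable functions, we may have to discard the team and build another. We study how far the simulation can be improved so that machines are only ever added.

Call a sequence $p_1\ge p_2\ge\cdots$ *attainable* if every probabilistic IIM has a list $M_1,M_2,\dots$ in which each initial team $M_1,\dots,M_n$ covers the functions of success probability greater than $p_n$. For recursive sequences of rationals in $(0,1]$ we prove the following.

- A sequence is BC-attainable iff there are points $t_1,t_2,\dots$ in $[0,1]$ such that, for all $n$, the first $n$ leave no gap longer than $p_n$ (Theorem 7).
- A sequence is EX-attainable iff $p_n+\dots+p_{2n}\ge1$ for all $n$ (Theorem 11).

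Each member of Pitt's team works with a fixed numerical threshold. Our first theorem says that for BC nothing does better than a good choice of fixed thresholds. For EX something does: a wrong final guess can be detected in the limit, and the team can use this to assign its members adaptively. For example, a machine covering the probabilities above $1/2$ can always be chosen as one of four machines covering those above $1/5$ under EX, but not under BC.

Earlier work treats teams in which several members must succeed [11], and asymmetric teams for finite identification [2]. See [1] for a survey. We know of no previous treatment of nested teams.

The problem of placing points one at a time is due to de Bruijn and Erdős [7], who found its optimal asymptotic constant $1/\ln2$. Lemma 5 and the points used in Corollary 16 are theirs. Related online and finite placement problems are studied in [3, 5].

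We also borrow several techniques. Thresholds and voting come from [10]. Program amalgamation and self-describing functions are used as in [4, 12]. The tree of strategies is a standard device [13]. The chain in Section 4.1 is a variant of the doubling strategy for online bidding [6].

### 1.2. Notation

Program $e$ computes the partial function $\phi_e$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. The letter $f$ ranges over total recursive functions, and $f[s]=(f(0),\dots,f(s-1))$. The Turing jump of the graph of $f$ is $f'$. It computes both $f$ and the halting problem $\emptyset'$, uniformly in $f$.

We write $\phi=^kf$ if $\phi$ and $f$ differ on at most $k$ arguments, and $\phi=^*f$ if they differ on finitely many. Divergence counts as a difference. A *convergent error* of a program is an argument on which it halts with a value other than that of $f$.

For points $t_1,\dots,t_n\in[0,1]$, let $\operatorname{gap}(t_1,\dots,t_n)$ be the greatest length among the $n+1$ pieces into which they cut $[0,1]$. Pieces of length zero are allowed.

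### 1.3. Preliminary Definitions

A deterministic IIM is a total recursive map from finite sequences to programs. The guess of a probabilistic IIM on $f[s]$ may also depend on the first $s$ flips of a fair coin. These conventions lose no generality, since a machine may repeat its last guess while it computes.

For $k\in\mathbf N\cup\{*\}$, a machine $\mathrm{EX}^k$-identifies $f$ if its guesses converge to some $e$ with $\phi_e=^kf$. Thus $\mathrm{EX}=\mathrm{EX}^0$. For any criterion ID, let $P_{\rm ID}(f)$ be the probability that $P$ ID-identifies $f$.

To *patch* a machine is to overwrite its guess on $f[s]$ with the known values below $s$. Patching turns $\mathrm{EX}^*$-identification into BC-identification.

We need two known facts. The first is the uniform Limit Lemma [13].

**Lemma 1:** From an oracle procedure one can effectively obtain a machine with the following property. If the procedure produces an output with oracle $f'$, then the machine, reading $f$, converges to that output.

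For a finite set $E$ of programs, $\mathrm{RACE}(E)$ is the program that runs all members of $E$ on its input and returns the first value found.

**Lemma 2** (Case and Smith [4]): Fix $k\in\mathbf N$. A machine that outputs finite sets of programs can be effectively converted to an IIM that $\mathrm{EX}^k$-identifies $f$ whenever the sets converge to one containing some $e$ with $\phi_e=^kf$.

**Proof:** Discard the programs seen to make more than $k$ convergent errors. Output RACE of the rest, corrected at the arguments where one of them has been seen to err. This guess converges. Its limit can be wrong only where all remaining programs, including $e$, diverge. □

## 2. Nested Teams

**Definition 3:** A *schedule* is a recursive sequence of rationals $1\ge p_1\ge p_2\ge\dots>0$. We put $p_0=1$. The schedule is *ID-attainable* if for every probabilistic IIM $P$ there is a recursive list $M_1,M_2,\dots$ of deterministic IIMs such that, for all $n\ge1$ and all $f$,
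$$P_{\rm ID}(f)>p_n\quad\Longrightarrow\quad\text{one of }M_1,\dots,M_n\text{ ID-identifies }f.$$

**Definition 4:** A schedule satisfies the *sum condition* if $p_n+\dots+p_{2n}\ge1$ for all $n$. It satisfies the *gap condition* if there are $t_1,t_2,\ldots\in[0,1]$ with $\operatorname{gap}(t_1,\dots,t_n)\le p_n$ for all $n$.

**Lemma 5** ([7]): The gap condition implies the sum condition. Moreover, if $t_1,t_2,\dots$ witness the gap condition and $p_n+\dots+p_{2n}=1$, then the pieces made by $t_1,\dots,t_n$ have lengths $p_n,\dots,p_{2n}$.

**Proof:** Consider the $j$ longest of these $n+1$ pieces. The next $j-1$ points leave one of them uncut, so the $j$th longest has length at most $p_{n+j-1}$. Sum over $j$. □

Our simulations use only the distributions of the guesses. Fix $P$ and $f$, and let $D_\ell(e)$ be the probability that $P$ guesses $e$ on $f[\ell]$. The distribution $D_\ell$ is rational, has finite support, and is computable from $f[\ell]$. Define
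$$\mu(e)=\liminf_\ell D_\ell(e),\qquad \gamma_\ell=\sum_{\phi_e=f}D_\ell(e).$$
By Fatou's Lemma, the probability of converging to $e$ is at most $\mu(e)$, and
$$\sum_e\mu(e)\le1,\qquad P_{\mathrm{EX}^k}(f)\le\sum_{\phi_e=^kf}\mu(e),\qquad P_{\rm BC}(f)\le\liminf_\ell\gamma_\ell. \tag{1}$$

**Lemma 6:** With oracle $f'$, uniformly in $f$, one can enumerate a finite or infinite sequence of *deposits* $(e_1,d_1),(e_2,d_2),\dots$ such that each $d_s$ is a positive rational and $\sum_{s:\,e_s=e}d_s=\mu(e)$ for every $e$.

**Proof:** A rational $q$ is less than $\mu(e)$ iff there are $n$ and a rational $q'>q$ with $D_\ell(e)\ge q'$ for all $\ell\ge n$. So $f'$ can enumerate all pairs $(e,q)$ with $0<q<\mu(e)$. Whenever this improves the best lower bound on some $\mu(e)$, initially $0$, deposit the increase. □

## 3. Nested Teams for BC

**Theorem 7:** A schedule is BC-attainable iff it satisfies the gap condition.

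### 3.1. Simulation by Fixed Thresholds

The voting rule in Pitt's BC simulation depends on the size of the team. We first remove this dependence.

**Lemma 8:** Let $P$ be a probabilistic IIM. From an index of a $\emptyset'$-recursive real $t$ one can effectively obtain a deterministic IIM $M^t$ with the following property. For each $f$ there is an open interval in $[0,1]$, of length $P_{\rm BC}(f)$, such that $M^t$ BC-identifies $f$ whenever $t$ lies in this interval.

**Proof:** Call a program *unrefuted at time $s$* if it shows no convergent error within $s$ steps on the arguments below $s$. Let $u_{\ell,s}$ be the $D_\ell$-weight of these programs. Let $\nu_\ell$ be the $D_\ell$-weight of the programs with no convergent error at all. Then $u_{\ell,s}$ is nonincreasing in $s$ and eventually equals $\nu_\ell$.

Put $p=P_{\rm BC}(f)$ and $C=\liminf_\ell\nu_\ell$. By (1), $p\le C\le1$. Our interval is $(C-p,C)$.

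With oracle $f'$, search for an integer $n$ and a rational $q>t$ such that $u_{\ell,s}\ge q$ for all $\ell\ge n$ and all $s$. Machine $M^t$ approximates the result by Lemma 1. On $f[s]$, using its current values of $n$ and $q$, it guesses the following program.

> On input $x$, search for $y$ and $\ell$, with $n\le\ell\le s$, such that the programs that are unrefuted at time $s$ and output $y$ on $x$ have $D_\ell$-weight greater than $u_{\ell,s}-q$. Output the first $y$ found.

Suppose $C-p<t<C$. The oracle search halts, so $n$ and $q$ are eventually final. After that, the unrefuted programs having a convergent error weigh $u_{\ell,s}-\nu_\ell\le u_{\ell,s}-q$. Hence the guess never outputs a wrong value.

By (1), $\liminf_\ell(\nu_\ell-\gamma_\ell)\le C-p<q$. Fix $\ell\ge n$ with $\gamma_\ell>\nu_\ell-q$. For all large $s$ we have $u_{\ell,s}=\nu_\ell$, and then the correct programs alone carry the vote at level $\ell$ on every input. So almost all guesses compute $f$. □

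**Lemma 9:** If a schedule satisfies the gap condition, it has witnesses $t_1,t_2,\dots$ that are uniformly recursive in $\emptyset'$.

**Proof:** The witness sequences form a nonempty closed subset $X$ of the compact space $[0,1]^{\mathbf N}$. Let a *box* restrict finitely many coordinates to closed rational intervals. By compactness, a box misses $X$ iff for some $R$ the first $R$ gap inequalities have no solution in it. For each $R$ this is decidable, since the inequalities are linear once the order of the points is fixed.

Thus $\emptyset'$ decides whether a box meets $X$. Halve each coordinate infinitely often, always keeping a half that meets $X$. The boxes shrink to a point of $X$. □

Now take $M_i=M^{t_i}$. An open subinterval of $[0,1]$ longer than $p_n$ contains one of $t_1,\dots,t_n$. This proves the "if" part of Theorem 7.

### 3.2. The Lower Bound

**Lemma 10:** There is a probabilistic IIM $Q$ with the following property. Suppose a schedule violates the gap condition, and let $M_1,M_2,\dots$ be any deterministic IIMs. Then there are $n\ge1$ and $f$ such that $Q_{\mathrm{EX}^*}(f)>p_n$ and none of $M_1,\dots,M_n$ BC-identifies $f$.

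The patched version of $Q$ then gives the "only if" part of Theorem 7.

The idea is to force arbitrary machines to behave like points. Machine $Q$ chooses among $N$ programs, which we regard as positions on a line. We place the opposing machines on this line, and make the programs in an unoccupied window succeed. The machines placed before the window fail by diverging. The relevant machines that remain unplaced fail by making convergent errors.

**Proof:** On reading $f(0)=\langle N,e\rangle$, with $N$ a power of two, $Q$ chooses $j\in\{1,\dots,N\}$ uniformly. From then on it guesses a program $e_j$ with $\phi_{e_j}(x)=\phi_e(\langle j,x\rangle)$.

*Windows.* By compactness there are $R$ and $\delta>0$ such that any $t_1,\dots,t_R\in[0,1]$ satisfy $\operatorname{gap}(t_1,\dots,t_n)\ge p_n+\delta$ for some $n\le R$. Fix a power of two $N>1/\delta$. An *$n$-window* is a set of $\lfloor p_nN\rfloor+1$ consecutive integers in $\{1,\dots,N\}$.

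A *placement* assigns positions in $\{1,\dots,N\}$ to some of $M_1,\dots,M_R$. A *demand* of a placement is a pair $(n,[a,b])$, where $1\le n\le R$ and $[a,b]$ is an $n$-window containing the position of none of $M_1,\dots,M_n$.

Every placement has a demand. To see this, place the remaining machines arbitrarily and divide all positions by $N$. An open gap of length at least $p_n+\delta$ contains more than $p_nN$ multiples of $1/N$.

*The tree.* We form a finite tree of placements, with the empty placement at the root. At node $\alpha$, fix a demand $(n_\alpha,[a_\alpha,b_\alpha])$ with $b_\alpha$ least. For each unplaced $M_i$ with $i\le n_\alpha$, give $\alpha$ a child that also places $M_i$ at $b_\alpha$.

A demand of a child is also a demand of its parent. Hence $b_\alpha$ is nondecreasing along each branch, and all positions assigned at $\alpha$ are at most $b_\alpha$. It follows that
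$$\text{if } i\le n_\alpha \text{ and } M_i \text{ is placed at node }\alpha,\text{ its position is less than } a_\alpha. \tag{2}$$

*The construction.* We define $\phi_e$ together with an approximation $g$ to $f$. By the Recursion Theorem we may set $g(0)=\langle N,e\rangle$.

Each internal node has a pointer to one of its children. Following the pointers from the root gives the *current branch*. Each argument $x\ge1$ will have a node as its *owner*, and will be *open* until it is closed.

Let $\beta$ be an internal node on the current branch, pointing to the child that places $M_i$. At stage $s$, we say that $\beta$ *can attack* an open argument $x$ with owner $\omega$ if $b_\beta<a_\omega$ and the program $M_i(g[x])$ halts on $x$ within $s$ steps.

**Stage $s$** ($s=1,2,\dots$)

1. If no node can attack, the *actor* is the leaf of the current branch; go to step 3. Otherwise the actor is the node nearest the root that can attack.
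2. The actor attacks the least $x$ it can. Set $g(x)=1$ if the halting computation gave $0$, and leave $g(x)=0$ otherwise. Then close every open argument $y$ owned by a proper descendant of the actor, setting $\phi_{e_j}(y)=g(y)$ for each $j\le N$ for which this value is still undefined. Advance the actor's pointer cyclically.
3. Set $g(s)=0$. Make $s$ open, with the actor $\beta$ as its owner, and set $\phi_{e_j}(s)=0$ for $a_\beta\le j\le N$.

By induction, the owners of open arguments always lie on the current branch. The inequality $b_\beta<a_\omega$ therefore implies that $\omega$ is a proper descendant of $\beta$. So an attacked argument is closed at once, and each value of $g$ changes at most once. Let $f$ be the limit of $g$.

Let $\alpha$ be a node of least depth that acts infinitely often, and let $(n,[a,b])$ be its demand. From some stage $s_0$ on, $\alpha$ stays on the current branch and every actor is $\alpha$ or a descendant of $\alpha$. From then on, no argument owned by $\alpha$ or an ancestor of $\alpha$ is attacked or closed.

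*The programs in the window succeed.* Let $a\le j\le b$ and $x\ge s_0$, and let $\omega$ own $x$.

- Suppose $j\ge a_\omega$, so that $\phi_{e_j}(x)=0$. Every later actor $\beta$ has $b_\beta\ge b\ge j\ge a_\omega$. Hence $x$ is never attacked, and $f(x)=0$.
- Suppose $j<a_\omega$. Then $\omega$ is a proper descendant of $\alpha$. So $x$ is closed no later than the next action of $\alpha$, and $\phi_{e_j}(x)$ receives the final value $f(x)$.

Thus $\phi_{e_j}=^*f$. In particular $f$ is recursive, and $Q_{\mathrm{EX}^*}(f)\ge(b-a+1)/N>p_n$.

*The first $n$ machines fail.* Let $i\le n$. Suppose first that $M_i$ is placed at node $\alpha$. Then some proper ancestor $\beta$ of $\alpha$ points forever to the child that places $M_i$, and $b_\beta<a$ by (2). Infinitely many arguments $x\ge s_0$ are owned by $\alpha$ and stay open forever. If the program $M_i(f[x])$ halted on such an $x$, then $\beta$ could attack at all large stages, and a proper ancestor of $\alpha$ would act. So infinitely many guesses of $M_i$ are not total.

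Suppose instead that $M_i$ is unplaced at node $\alpha$. The pointer of $\alpha$ cycles, so after stage $s_0$ the node $\alpha$ attacks infinitely many distinct arguments $x$ using $M_i$. After such an attack, all open arguments belong to $\alpha$ or its ancestors, so $g[x+1]$ is final. Therefore $M_i(f[x])$ makes a convergent error at $x$.

In both cases $M_i$ fails to BC-identify $f$. This proves Lemma 10 and Theorem 7. □

## 4. Nested Teams for EX

**Theorem 11:** A schedule is EX-attainable iff it satisfies the sum condition.

### 4.1. Adaptive Simulation

Assume the sum condition. We may also assume that $p_n\to0$. Indeed, if $\inf p_n=\delta>0$, take an integer $K\ge2/\delta$ and lower each $p_j$, $j\ge1$, to $\min(p_j,K/j)$. If this changes one of $p_n,\dots,p_{2n}$, then $2n>K$, and all of these terms are still at least $\min(\delta,K/2n)\ge1/n$. So the sum condition is preserved.

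Give machine $M_r$ the *capacity* $L_r=p_{r-1}$. It suffices to have each $f$ with $P_{\rm EX}(f)>0$ identified by a machine of capacity at least $P_{\rm EX}(f)$, because $L_r>p_n$ implies $r\le n$.

An oracle procedure will watch the deposits of Lemma 6 and assign sets of programs to machines. Each machine can be used only once. As deposits accumulate, the procedure turns to machines of larger capacity. When all programs assigned so far prove incorrect, it starts again, with fewer machines but also with less weight still to come. We need a potential function that balances these two losses.

For a cofinite set $S$ of positive integers and $\lambda>0$, define
$$V(S)=\{L_r:r\in S\},\qquad \psi_\lambda(c)=\min(\lambda,\max(0,c-\lambda)),\qquad \Phi_\lambda(S)=\lambda+\sum_{r\in S}\psi_\lambda(L_r).$$
The sum has finitely many nonzero terms.

**Lemma 12:** $\Phi_\lambda(\{1,2,\dots\})\ge1$ for every $\lambda>0$.

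**Proof:** Let $m$ be the number of $r$ with $L_r>2\lambda$. Each such $r$ contributes $\lambda$. Every other $r$ contributes at least $\max(0,L_r-\lambda)$. The potential is therefore at least
$$(m+1)\lambda+\sum_{r=m+1}^{2m+1}(L_r-\lambda)=p_m+\dots+p_{2m}\ge1.\qquad\square$$

The *chain* of $S$ is the following sequence of values in $V(S)$. Let $c_0=\max V(S)$. Given $c_i$, let $a$ be the least value greater than $c_i/2$, and let $b$ be the greatest value not exceeding $c_i/2$. Put
$$c_{i+1}=\begin{cases}b&\text{if }a+b\ge c_i,\\ a&\text{otherwise.}\end{cases}$$
The chain is computable and strictly decreasing, and it tends to $0$.

**Lemma 13:** For every $\lambda\in V(S)$ and every $i$, $\ \sum_{j\ge i}\psi_\lambda(c_j)\le c_{i+1}$.

**Proof:** Call the sum $T_i$. We prove by downward induction on $i$ that
$$T_i\le c_{i+1}\quad\text{and}\quad T_i\le\max(0,c_i-\lambda).$$
If $\lambda\ge c_i$, then $T_i=0$. This covers all large $i$. Otherwise let $a$ and $b$ be as in the definition of $c_{i+1}$.

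Suppose $c_i/2<\lambda<c_i$. Then $c_{i+1}\le a\le\lambda$, so $T_i=c_i-\lambda\le c_i-a$. The last quantity is always less than $a$, and it is at most $b$ when $a+b\ge c_i$. Hence $T_i\le c_{i+1}$.

Suppose $\lambda\le c_i/2$. Then $\lambda\le b\le c_{i+1}$, and by induction $T_i=\lambda+T_{i+1}\le c_{i+1}$. Under either choice of $c_{i+1}$ we have $c_{i+1}+b\le c_i$. Hence also $T_i\le c_i-\lambda$. □

Call a program $e$ *bad* if $\phi_e\ne f$, and *good* otherwise. The bad programs can be enumerated with oracle $f'$. The following procedure uses that oracle. It starts with $S=\{1,2,\dots\}$ and $s_0=0$.

**One phase of the procedure**

1. Let $c_0,c_1,\dots$ be the chain of $S$. It stays fixed throughout the phase. Set $s=s_0+1$ and wait for deposit $s$.
2. Let $x=d_{s_0+1}+\dots+d_s$, and find $i$ with $c_{i+1}<x\le c_i$. Remove from $S$ the least $r$ with $L_r=c_i$, and assign it the set $\{e_1,\dots,e_s\}$.
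3. Wait for one of the following events.
   - (a) Some $s'>s$ has $d_{s_0+1}+\dots+d_{s'}>c_i$. Then set $s=s'$ and go to step 2.
   - (b) All of $e_1,\dots,e_s$ are found to be bad. Then set $s_0=s$ and begin a new phase.

We claim that at the start of every phase,
$$\Phi_\lambda(S)\ge 1-(d_1+\dots+d_{s_0})\quad\text{for all }\lambda\in V(S). \tag{3}$$
Lemma 12 gives this initially. Suppose it holds at the start of some phase. Since $\Phi_{c_0}(S)=c_0$ and the deposits total at most $1$, we always have $x\le c_0$. So $i$ exists in step 2. It strictly decreases on each return to that step, so the required $r$ is available, and step 2 is executed only finitely often in the phase.

If the phase ends, let $i$ and $x$ have their last values. The machines removed have distinct capacities among $c_i,c_{i+1},\dots$. By Lemma 13, the left side of (3) falls by at most $c_{i+1}$. The right side falls by $x>c_{i+1}$, and $V(S)$ can only shrink. This proves the claim.

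Let $M_r$ approximate the set assigned to $r$ by Lemma 1, and convert it to a program by Lemma 2.

Suppose $P_{\rm EX}(f)>0$. By (1), some deposit has a good program. The value $s_0$ increases with each phase and remains below the number of that deposit. So step 1 never waits forever, and there is a last phase. In it, the procedure eventually waits forever at step 3.

Let $r$ be the last number removed from $S$. Since (b) never occurs, the set assigned to $r$ contains a good program, and $M_r$ EX-identifies $f$. Since (a) never occurs, the deposits after $s_0$ total at most $L_r$. They include all deposits with good programs, so $P_{\rm EX}(f)\le L_r$ by (1). This proves the "if" part of Theorem 11.

### 4.2. The Lower Bound

**Lemma 14:** There is a probabilistic IIM $H$ with the following property. Suppose a schedule violates the sum condition, and let $M_1,M_2,\dots$ be any deterministic IIMs. Then there are $n\ge1$ and $f$ such that $H_{\rm EX}(f)>p_n$ and none of $M_1,\dots,M_n$ even BC-identifies $f$.

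**Proof:** Read a value $\langle j,e\rangle$ at a positive argument as an *announcement* of program $e$ with *tag* $j$. On reading $f(0)=N$, a power of two, $H$ chooses $j\in\{1,\dots,N\}$ uniformly. It then guesses the program most recently announced with tag $j$, or $0$ if there is none.

Suppose $p_m+\dots+p_{2m}<1$. Choose a power of two $N$ so large that the integers $w_n=\lfloor p_nN\rfloor+1$ satisfy $w_m+\dots+w_{2m}\le N$.

A sequence extends $\sigma$ *above $a$* if every added value has tag $0$ or a tag greater than $a$. A machine $M$ is *silent at $(\sigma,a)$* if, for every $\rho$ extending $\sigma$ above $a$, the program $M(\rho)$ diverges on $|\rho|$. Such a machine BC-identifies no function extending $\sigma$ above $a$. Silence persists if we extend $\sigma$ above $a$ and then increase $a$.

We proceed in at most $m+1$ rounds. The passage from one round to the next need not be effective. After $h$ rounds we have a sequence $\sigma$, an integer $a$, and a set $A\subseteq\{1,\dots,2m\}$ of numbers not yet removed, such that:

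- $M_i$ is silent at $(\sigma,a)$ for every removed $i$;
- exactly $h$ of the numbers $1,\dots,m$ have been removed;
- $a$ is a sum of $h$ terms, each either $w_{2m}$ or $w_{i-1}$ for a removed $i>m$, with no such $i$ used twice.

Initially $\sigma=(N)$, $a=0$ and $A=\{1,\dots,2m\}$. The conditions imply that
$$a+w_{i-1}\le N\quad\text{whenever } i>m\text{ and } i\in A\cup\{2m+1\}. \tag{4}$$
Indeed, the left side has at most $m+1$ terms from $w_m,\dots,w_{2m}$, and only the smallest, $w_{2m}$, can be repeated.

Suppose first that $h=m$. Let $z=\min(A\cup\{2m+1\})$. By the Recursion Theorem there is an $f=\phi_e$ consisting of $\sigma$, then announcements of $e$ with all tags in $(a,N]$, then $\langle0,0\rangle$ forever. By (4), $H_{\rm EX}(f)\ge w_{z-1}/N>p_{z-1}$. All of $M_1,\dots,M_{z-1}$ are silent, so we are done.

Now suppose $h<m$. By the Recursion Theorem, let $e$ be a program that builds its graph as follows. It starts with $\sigma$, followed by announcements of $e$ with all tags in $(a,N]$. It puts the members of $A$ in a queue and repeats these steps.

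1. Set $i_0=2m+1$. For $u=1,2,\dots$, let $i_u$ be the first member of the queue that is less than $i_{u-1}$. Stop at the first $v$ with $i_v\le m$. For $1\le u\le v$, put $\ell_u=a+w_{i_{u-1}-1}$. By (4), $\ell_1\le\dots\le\ell_v\le N$.
2. Search for $u\in\{1,\dots,v\}$ and an extension $\rho$ of the current sequence above $\ell_u$, such that the program $M_{i_u}(\rho)$ halts on $|\rho|$.
3. Extend the sequence to $\rho$. Append a value with tag $0$ that differs from the value computed. Append announcements of $e$ with all tags in $(\ell_u,N]$. Move $i_u$ to the back of the queue.

*Case 1: some search never ends.* Let $\sigma'$ be the current sequence. Then $M_{i_1},\dots,M_{i_v}$ are all silent at $(\sigma',\ell_v)$. Remove $i_1,\dots,i_v$ from $A$, and begin the next round with $\sigma'$ and $\ell_v$ in place of $\sigma$ and $a$. The three conditions are preserved.

*Case 2: every search ends.* Then $f=\phi_e$ is total. Let $Z$ be the set of members of $A$ that are moved only finitely often, and let $z=\min(Z\cup\{2m+1\})$. Every $M_i$ with $i<z$ is either silent or makes infinitely many wrong guesses on $f$.

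Eventually no member of $Z$ is moved, and the members of $Z$ precede all others in the queue. After that, $i_{u-1}>z$ implies $i_u\in Z$, since $z$ itself is then a candidate for $i_u$. So every sufficiently late search returns a $u$ with $m<i_{u-1}\le z$. It follows that $z>m$, and that $\ell_u\ge a+w_{z-1}$ for these searches.

The tags in $(a,a+w_{z-1}]$ therefore occur only finitely often in $f$, and by (4) they are at most $N$. After each execution of step 3, the latest announcement with each tag in $(a,N]$ names $e$. Hence $H$ converges to $e$ with probability at least $w_{z-1}/N>p_{z-1}$. Take $n=z-1$.

This proves Lemma 14 and Theorem 11. □

## 5. Relationship Between the EX and BC Conditions

### 5.1. Nesting Optimal Teams

Let $1\le n<m$. Say that *sizes $n$ and $m$ can be nested* if every probabilistic IIM has a team of $m$ machines covering the success probabilities above $1/(m+1)$, of which $n$ fixed members cover those above $1/(n+1)$.

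**Corollary 15:** Sizes $n$ and $m$ can be nested for EX iff $m\ge2n+1$. They can be nested for BC iff $n+1$ divides $m+1$.

**Proof:** Nesting is attainability of the schedule with $p_j=1$ for $j<n$, $p_j=1/(n+1)$ for $n\le j<m$, and $p_j=1/(m+1)$ for $j\ge m$.

The gap condition forces $t_1,\dots,t_n$ to cut $[0,1]$ into equal pieces, and likewise $t_1,\dots,t_m$. This is possible iff $n+1$ divides $m+1$.

The sum condition at $n$ forces $p_{2n}=1/(n+1)$, that is, $m\ge 2n+1$. Conversely, assume this inequality. The condition at $j$ is immediate unless $n\le j<m\le2j$. In that case the sum is
$$\frac{m-j}{n+1}+\frac{2j-m+1}{m+1}\ \ge\ \frac{2(m-j)+2j-m+1}{m+1}=1.\qquad\square$$

### 5.2. The Cost of Not Knowing the Probability

In this subsection ID is EX or BC. Given a list of machines, let $r(f)$ be the position of the first one that ID-identifies $f$, or $\infty$ if there is none.

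**Corollary 16:** Every probabilistic IIM $P$ has a recursive list such that
$$r(f)\le\frac1{P_{\rm ID}(f)\ln2}\quad\text{whenever }P_{\rm ID}(f)>0.$$
For $P=H$, no list achieves $r(f)\le c/P_{\rm ID}(f)+d$ for all such $f$, for any constants $c<1/\ln2$ and $d$.

**Proof:** Following [7], let $t_i$ be the fractional part of $\log_2(2i+1)$. The points $0,t_1,\dots,t_n$ are the fractional parts of $\log_2j$ for $n+1\le j\le2n+1$. So the largest gap is $\log_2(1+1/(n+1))$. Compute rationals $p_n$ with
$$\log_2\Bigl(1+\frac1{n+1}\Bigr)<p_n<\frac1{(n+1)\ln2}.$$
They decrease, since $\ln(1+1/(n+1))>1/(n+2)$. This schedule satisfies the gap condition, and hence the sum condition. A list attaining it has $P_{\rm ID}(f)\le p_{r(f)-1}\le1/(r(f)\ln2)$.

For the second claim, we may take $c$ to be a positive rational and $d$ a natural number. Such a list would meet the schedule with $p_n=\min(1,c/(n-d))$ for $n>d$ and $p_n=1$ otherwise. But $p_n+\dots+p_{2n}\to c\ln2<1$, contradicting Lemma 14. □

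Pitt's theorem is often stated with probability at least $1/n$ for a team of $n$. The slack in this form allows only a little nesting.

**Corollary 17:** The following statement is true for $R\le4$ and false for $R\ge5$. Every $P$ has machines $M_1,\dots,M_R$ such that, for each $n\le R$, the first $n$ ID-identify every $f$ with $P_{\rm ID}(f)\ge1/n$.

**Proof:** The points $0.46,\ 0.77,\ 0.23,\ 0.62$ leave successive largest gaps $0.54,\ 0.46,\ 0.31,\ 0.23$. These are less than $1,\ 1/2,\ 1/3,\ 1/4$ respectively, and repeating the last value gives a schedule attainable under both criteria.

The statement for $R=5$ would make $p_n=\max(1/n,1/5)$ attainable. But for this schedule $p_3+p_4+p_5+p_6=59/60$. □

### 5.3. Deciding Attainability

Represent an eventually constant schedule by $p_1,\dots,p_R$, with $p_n=p_R$ for $n>R$. EX-attainability is decided by the first $R$ inequalities of the sum condition. No comparably efficient test exists for BC unless P = NP.

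**Theorem 18:** BC-attainability of eventually constant schedules is NP-complete.

**Proof:** For membership in NP, guess the order of $t_1,\dots,t_R$ and solve a linear program.

For hardness we use Numerical Matching with Target Sums, which is NP-complete [8]. An instance consists of positive integers $x_i,y_i,z_i$ for $1\le i\le h$. The question is whether the $x$'s can be paired with the $y$'s so that the sums are the $z$'s. We may assume $h\ge2$ and $\sum x_i+\sum y_i=\sum z_i$.

Let $K$ exceed all these numbers. Form $h$ *long* lengths $8K+z_i$, and $2h$ *short* lengths $3K+x_i$ and $5K+y_i$. The two families have the same total, which we scale to $1$. Define the schedule as follows.

- For $n<h-1$, let $p_n=1$.
- Let $p_{h-1},\dots,p_{2h-2}$ be the long lengths in nonincreasing order.
- Let $p_{2h-1},\dots,p_{4h-2}$ be the short lengths in nonincreasing order, and put $R=4h-2$.

Suppose the gap condition holds. By Lemma 5, the first $h-1$ points produce exactly the long lengths, and the first $2h-1$ produce exactly the short lengths. The $h$ intervening points must cut every long piece, so they cut each exactly once. Before scaling, two lengths of the form $3K+x_i$ total less than $8K$, and two of the form $5K+y_i$ total more than $9K$. Each long piece therefore splits into one of each form, which gives a matching.

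Conversely, given a matching, first cut $[0,1]$ into the long pieces. Split these according to the matching, longest first. Then halve the short pieces, longest first. Each half is shorter than every short length, so all the gap inequalities hold. □

## 6. Frequency Identification

Let $F$ be a deterministic IIM, and let $D_\ell$ now be the empirical distribution of its first $\ell$ guesses on $f$. Its BC-frequency on $f$ is $\liminf_\ell\gamma_\ell$, following Podnieks [9]. Its EX-frequency is $\sup\{\mu(e):\phi_e=f\}$, following [10].

**Theorem 19:** Theorems 7 and 11 remain true when, in Definition 3, the success probability of a probabilistic IIM is replaced by the frequency of a deterministic IIM.

**Proof:** The simulations used only the computability and finite support of the rational distributions $D_\ell$, together with (1). All of these hold for frequencies.

For the lower bounds, let $H$ and the patched $Q$ cycle through $j=1,\dots,N$ instead of choosing $j$ at random. The successful values of $j$ occupy the same fraction as before. In Lemma 14 they all eventually yield the same program, as EX-frequency requires. □

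## 7. Identification with Anomalies

The probabilistic hierarchy for $\mathrm{EX}^k$ has the same breakpoints for all $k\in\mathbf N\cup\{*\}$ [10]. Nested teams distinguish a bounded number of anomalies from a finite number.

**Theorem 20:** For $k\in\mathbf N$, a schedule is $\mathrm{EX}^k$-attainable iff it satisfies the sum condition. It is $\mathrm{EX}^*$-attainable iff it satisfies the gap condition.

**Proof:** For necessity, apply Lemmas 14 and 10 respectively to the patched versions of the $M_i$.

For sufficiency with $k\in\mathbf N$, repeat Section 4.1, calling a program bad if it differs from $f$ on more than $k$ arguments. The bad programs can still be enumerated with oracle $f'$, and Lemma 2 applies.

For $\mathrm{EX}^*$, it is enough by Lemma 9 to prove the analogue of Lemma 8. We use the idea of Pitt's $\mathrm{EX}^*$ simulation. Let $G$ be the set of programs with finitely many convergent errors; it can be enumerated with oracle $f'$. Put $C=\sum_{e\in G}\mu(e)$ and $p=P_{\mathrm{EX}^*}(f)$. By (1), $p\le C\le1$.

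Given $t$, use the oracle to collect deposits with programs in $G$ until their total exceeds $t$. Output $\mathrm{RACE}(E)$, where $E$ is the finite set of programs collected. Let $M^t$ approximate this output by Lemma 1.

If $C-p<t<C$, the collection ends. The members of $G$ that do not compute finite variants of $f$ have total weight at most $C-p$, so $E$ contains a program for a finite variant. The members of $E$ together make only finitely many convergent errors. Hence $\mathrm{RACE}(E)$ computes a finite variant of $f$, and $M^t$ $\mathrm{EX}^*$-identifies $f$. □
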